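# The Price of Lossless Fair PCA: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that each of $k$ populations would be well served by its own PCA with $d_i$ components, but one linear projection must be used for everybody. How many dimensions does it need so that no population is reconstructed worse than by its own PCA? If all points are reconstructed in a common subspace, as in Fair PCA, the answer is $\sum_i d_i$. We show that if each population is reconstructed by regression on the projected data, the answer is $(1+o(1))\sqrt{\sum_i d_i^2}$ whenever no single $d_i$ dominates. Thus $k$ PCAs cost as much as $\sqrt k$ of them. The projection is found in polynomial time, with no assumption beyond finite second moments. For two groups we determine the price exactly. We also show that group labels are almost unnecessary: with equal budgets $d$ and one nonlinear decoder shared by all groups, the price is $\Theta(\sqrt{kd(d+\log k)})$.

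## 1 Introduction

A model can serve a population only as well as its inputs describe that population. Audits such as that of Buolamwini and Gebru [2018] drew attention to unequal accuracy at the end of learning pipelines. Samadi et al. [2018] showed that the inequality can begin in preprocessing: principal component analysis (PCA) may describe one group better than another even when both are equally numerous.

Giving each group its own PCA removes the conflict, but then what is recorded about a person depends on a protected attribute. Samadi et al. therefore required one projection for everybody. They measured each group's *loss*, the error it suffers beyond that of its own PCA. Their algorithm matches the best possible worst-group loss using one extra dimension for two groups, and $k-1$ extra dimensions for $k$ groups.

That guarantee compares one shared projection with another. It distributes the loss fairly, but the loss can remain arbitrarily large. We study the question behind their definition:

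> How many dimensions must a shared projection have so that no group loses anything by sharing it?

The answer depends on how the projected data is read. Fair PCA measures the distance from a point to the projection subspace. A downstream learner can do better, because it can predict discarded coordinates from retained ones. We therefore keep the single projection and the benchmark of Samadi et al., and measure the error of the best reconstruction from the projected data. With linear reconstruction, this is the group's excess risk averaged over random linear prediction tasks. For a single group it is minimized by ordinary PCA.

**Summary of our results.** Let group $i$ be entitled to the error of its own $d_i$-dimensional PCA. The worst-case number of dimensions is as follows.

| What the groups share | Dimensions needed |
|---|---|
| nothing | $\max_i d_i$ |
| the projection | $(1+o(1))\sqrt{\sum_i d_i^2}$ |
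| the projection and the reconstruction subspace | $\sum_i d_i$ |

The middle row is our main result (Theorems 4.3 and 5.1). The $o(1)$ term is always bounded, and it tends to zero with $\max_i d_i/\sqrt{\sum_i d_i^2}$. The upper bound uses linear decoders, and the lower bound holds against all decoders. We prove three further results.

- For two groups the price is exactly $d_1+d_2-\lfloor d_1d_2/(d_1+d_2)\rfloor$, which is $\lceil 3d/2\rceil$ for equal budgets (Theorem 5.3).
- With equal budgets and one nonlinear decoder that is never told the group, the price is $\Theta(\sqrt{kd(d+\log k)})$. It is still $(1+o(1))\sqrt k\,d$ when $k\to\infty$ and $d/\log k\to\infty$ (Theorems 6.1 and 6.2).
- Even without labels in training, $O(d/\sqrt p)+\mathrm{poly}(1/p)$ dimensions protect any hidden Gaussian group that makes up a fraction $p$ of the data (Corollary 6.3).

## 2 Related work

Tantipongpipat et al. [2019] reduced the $k-1$ extra dimensions of Samadi et al. to $O(\sqrt k)$. Their square root comes from the rank of extreme points of semidefinite programs. It is an additive overhead relative to the best shared subspace, and is unrelated to ours. Later work studies approximation algorithms [Song et al., 2024] and generalization to new domains [Fries et al., 2026]. These formulations of Fair PCA reconstruct all groups in one subspace, so zero loss can require $\sum_i d_i$ dimensions. Matakos et al. [2023] study fair selection of original columns, and note that optimizing for two groups separately doubles the number of columns.

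The closest results come from randomized linear algebra. A Gaussian projection to $D$ dimensions, followed by regression, has expected error at most $1+d/(D-d-1)$ times that of $d$-dimensional PCA [Halko et al., 2011]. Dereziński et al. [2020] give finer formulas for this error, and Indyk et al. [2019] train one sketch for a family of matrices. For equal budgets, the scale $\sqrt k\,d$ can be guessed from this theory, by balancing the factor $1+d/D$ against the fraction $1-D/(kd)$ of the groups' joint span that stays unobserved. We have not found the question, the law for unequal budgets, the matching lower bounds or the exact two-group value in the literature.

Compressed sensing recovers signals from unions of subspaces [Blumensath and Davies, 2009] and from Gaussian mixtures [Yu and Sapiro, 2011]. Its instance-optimal guarantees lose a constant factor [Cohen et al., 2009] or a factor $1+\varepsilon$ [Price and Woodruff, 2011]. Theorem 6.1 is a guarantee of this kind with factor exactly one.

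We borrow three ideas. Fitting a point in a model subspace and then correcting it to agree with the measurements is standard in data assimilation [Maday et al., 2015]. Our label-free decoder combines candidates by Q-aggregation [Dai et al., 2012]. Corollary 6.3 uses the covariance estimator of Diakonikolas et al. [2023] as a black box.

## 3 Notation and vanilla PCA

A *group* is a distribution $\mu$ on $\mathbb R^n$ with finite second-moment matrix $M=\mathbb E\,xx^T$. A finite data set is identified with its empirical distribution. We write $\lambda_1(M)\ge\lambda_2(M)\ge\cdots$ for eigenvalues, $\|\cdot\|$ for the Euclidean and operator norms, and $A^+$ for the pseudoinverse. For subspaces $E\subseteq V$, the matrix $P_E$ is the orthogonal projector onto $E$, and $V\ominus E=V\cap E^\perp$.

A *$D$-dimensional projection* is a map $x\mapsto W^Tx$ with $W\in\mathbb R^{n\times D}$. It carries the same information as the orthogonal projector $P_W$ onto the column space of $W$, so we identify $W$ with that space. A *decoder* is a measurable map $\Delta:\mathbb R^D\to\mathbb R^n$. Our constructions may append zero coordinates to the data. This is harmless, since deleting those coordinates from a reconstruction cannot increase its error.

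### 3.1 PCA

**Fact 3.1.** The minimum of $\mathbb E\,\mathrm{dist}(x,E)^2$ over subspaces $E$ of dimension at most $d$ is
$$\mathrm{opt}_d(\mu)=\sum_{j>d}\lambda_j(M).$$
It is attained by a *principal subspace*, spanned by top $d$ eigenvectors of $M$.

**Fact 3.2.** Among linear decoders, $\mathbb E\|x-\Delta(W^Tx)\|^2$ is minimized by the *regression decoder* $\Delta(y)=MW(W^TMW)^+y$. If $\mu=\mathcal N(0,M)$ with $M\succ0$, this decoder is optimal among all decoders. Its error is then $\operatorname{Tr}\big[(K^TM^{-1}K)^{-1}\big]$, where the columns of $K$ are an orthonormal basis of $\ker W^T$.

The last expression is the trace of the conditional covariance of $x$ given $W^Tx$.

### 3.2 Gaussian tail bounds

**Fact 3.3.** For $t>0$, each of the following inequalities fails with probability at most $e^{-t}$.

(a) [Laurent and Massart, 2000, Lemma 1] For independent standard Gaussians $g_j$ and weights $w_j\ge0$,
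$$\sum_j w_j(g_j^2-1)\le 2\|w\|_2\sqrt t+2\|w\|_\infty t,\qquad \sum_j w_j(g_j^2-1)\ge-2\|w\|_2\sqrt t .$$

(b) [Davidson and Szarek, 2001, Theorem II.13] For a standard Gaussian $r\times d$ matrix $Y$ with $r\ge d$,
$$\sigma_{\min}(Y)\ge\sqrt r-\sqrt d-\sqrt{2t}.$$

(c) [Halko et al., 2011, Propositions 10.1 and 10.3] For a matrix $W$ with $D$ independent $\mathcal N(0,G)$ columns,
$$\|W\|\le\sqrt{\operatorname{Tr}G}+\sqrt{\|G\|}\,(\sqrt D+\sqrt{2t}).$$

## 4 Lossless Fair PCA

Two examples explain the definition. First, let the groups be standard Gaussians on mutually orthogonal subspaces of dimensions $d_1,\dots,d_k$. Each group's own PCA has zero error. If all reconstructions must lie in one subspace, zero loss forces that subspace to have dimension $\sum_i d_i$. This many dimensions always suffice, since one can take the span of the principal subspaces.

Second, take two centered groups in $\mathbb R^4$ with diagonal covariances $(\Lambda,\Lambda,1,1)$ and $(1,1,\Lambda,\Lambda)$, where $\Lambda$ is large. Each has two-dimensional PCA error $2$. Every three-dimensional subspace is at mean squared distance at least $(\Lambda+1)/2$ from one of them. Now record
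$$y=(x_1,\;x_3,\;x_2+x_4).$$
The first group can reconstruct $x$ as $(x_1,\,x_2+x_4,\,x_3,\,0)$, with error $2\,\mathbb Ex_4^2=2$. The second group can do the same by symmetry. The shared coordinate adds interference to each group's signal, but each group also learns a coordinate that its own PCA would have discarded. The two effects cancel.

**Definition 4.1 (Loss).** The loss of a group $\mu$ with budget $d$ is
$$\mathrm{loss}_d(\mu,W,\Delta)=\mathbb E_\mu\|x-\Delta(W^Tx)\|^2-\mathrm{opt}_d(\mu).$$

When $\Delta(W^Tx)=P_Wx$, this is the average loss of Samadi et al.

**Definition 4.2 (Price).** Fix $k\ge2$ and positive integers $d_1,\dots,d_k$. A projection $W$ is *lossless* for groups $\mu_1,\dots,\mu_k$ if there are decoders $\Delta_i$ with $\mathrm{loss}_{d_i}(\mu_i,W,\Delta_i)\le0$ for every $i$. We let $\mathrm{price}(d_1,\dots,d_k)$ be the least $D$ such that all $k$-tuples of groups, in every ambient dimension, have a lossless $D$-dimensional projection.

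In this definition the stored representation does not depend on group membership, but the decoder may. Section 6 removes that dependence. We begin with the lower bounds.

**Theorem 4.3.** For all budgets,
$$\mathrm{price}(d_1,\dots,d_k)\ge\Big(\sum_i d_i^2\Big)^{1/2}\qquad\text{and}\qquad \mathrm{price}(d_1,d_2)\ge d_1+d_2-\frac{d_1d_2}{d_1+d_2}.$$

The proof uses one lemma, proved in Appendix B.

**Lemma 4.4.** If $S$ is a symmetric $c\times c$ matrix with $0\preceq S\prec I$ and rank at most $r$, where $r\ge1$, then
$$\operatorname{Tr}\big[(I-S)^{-1}\big]\ge c-r+\frac{r^2}{r-\operatorname{Tr}S}.$$

**Proof of Theorem 4.3.** Let $N=\sum_i d_i$ and $\varepsilon=N^{-2}$. Split $\mathbb R^N$ into coordinate subspaces $E_i$ of dimensions $d_i$. Let $\mu_i$ be the centered Gaussian with inverse covariance $I-(1-\varepsilon)P_{E_i}$, so that $\mathrm{opt}_{d_i}(\mu_i)=N-d_i$.

Suppose that $W$ is lossless and has rank $D$. Both bounds hold if $D=N$, so assume that $c=N-D\ge1$. With $K$ as in Fact 3.2, put $S_i=(1-\varepsilon)K^TP_{E_i}K$. Then
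$$\operatorname{Tr}\big[(I-S_i)^{-1}\big]\le N-d_i,\qquad \sum_i\operatorname{Tr}S_i=(1-\varepsilon)c .$$
Lemma 4.4 with $r=d_i$ gives $d_i^2\le D(d_i-\operatorname{Tr}S_i)$. Summing over $i$,
$$\sum_i d_i^2\le D(D+\varepsilon c)<D^2+1 .$$
The first bound follows by integrality.

For $k=2$, Lemma 4.4 with $r=c$ gives $c^2/(N-d_i)\le c-\operatorname{Tr}S_i$. Summing gives $c^2(1/d_1+1/d_2)\le(1+\varepsilon)c$. Hence $cN<d_1d_2+1$, and so $c\le d_1d_2/N$. ∎

## 5 Algorithm and analysis

We now match the first lower bound. Order the groups so that $d_1\ge\cdots\ge d_k$, and write $L=\sqrt{\sum_i d_i^2}$.

**Theorem 5.1.** Let $0<\delta<1$ and
$$\sqrt D\ \ge\ \sqrt L+7\sqrt{d_1+\ln(3k/\delta)} .$$
For any groups $\mu_1,\dots,\mu_k$, with probability at least $1-\delta$, the output of Algorithm 1 satisfies $\mathrm{loss}_{d_i}(\mu_i,W,\Delta_i)\le0$ for all $i$.

> **Algorithm 1: Lossless Fair PCA**
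>
> **Input:** second-moment matrices $M_1,\dots,M_k$, budgets $d_1\ge\cdots\ge d_k$, and a dimension $D$.
>
> 1. Compute a $d_i$-dimensional principal subspace $E_i$ of each group.
> 2. Put $V_0=\{0\}$ and $V_i=E_1+\cdots+E_i$. Set $G=\sum_i d_i\,P_{V_i\ominus V_{i-1}}$.
> 3. Draw the $D$ columns of $W$ independently from $\mathcal N(0,G)$.
> 4. Return $W$ and the regression decoder $\Delta_i$ of each group.

The proof follows the second example of Section 4. The part of a point outside its group's principal subspace appears in the features as noise. If this noise has energy $\tau$, it costs about $\tau/D^2$ in estimating the principal coordinates. Observing it also removes about $\tau/L^2$ from the remaining error. The two terms balance at $D=L$, whatever the value of $\tau$.

**Proof of Theorem 5.1.** Because the budgets are sorted,
$$G\succeq d_iP_{V_i}\succeq d_iP_{E_i},\qquad \operatorname{Tr}G\le L^2,\qquad \|G\|\le d_1. \tag{1}$$
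Put $t=\ln(3k/\delta)$. Fix a group and drop its index. We show that, with probability at least $1-3e^{-t}$, some linear decoder has nonpositive loss. The regression decoder is at least as good, so a union bound then proves the theorem.

*Step 1: separate signal and noise.* Let the columns of $U\in\mathbb R^{n\times d}$ be an orthonormal basis of $E$. The event we need depends only on $W$, so by (1) we may generate $W$ as
$$W=W_0+\sqrt d\,UZ^T .$$
Here $W_0$ has independent $\mathcal N(0,G-dP_E)$ columns, and $Z$ is an independent standard Gaussian $D\times d$ matrix. Write $x=U\xi+z$ with $z\perp E$. Then
$$y=W^Tx=A\xi+\nu,\qquad A=W_0^TU+\sqrt d\,Z,\qquad \nu=W_0^Tz .$$
The matrix $\Sigma=\mathbb E_x\nu\nu^T$ depends only on $W_0$. Let $\tau=\sum_{j>d}\lambda_j(\Sigma)$.

*Step 2: estimate the principal coordinates.* Put $s=\lceil2\sqrt{Dt}+2t\rceil$ and $D'=D-2d-s$. Step 4 checks that $D'>d$. As a function of $W_0$, choose $R\in\mathbb R^{D\times D'}$ with orthonormal columns that are orthogonal to the columns of $W_0^TU$ and to the top $d+s$ eigenvectors of $\Sigma$.

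Conditionally on $W_0$, the matrix $Y=R^TZ$ is standard Gaussian, and $R^Ty=\sqrt d\,Y\xi+R^T\nu$. Define
$$\hat\xi=d^{-1/2}(Y^TY)^{-1}Y^TR^Ty .$$
With $\Sigma'=R^T\Sigma R$, we have
$$\mathbb E_x\|\hat\xi-\xi\|^2\le\frac{\operatorname{Tr}(Y^T\Sigma'Y)}{d\,\sigma_{\min}(Y)^4}.$$
Let $\lambda=\lambda_{d+s}(\Sigma)$. The choice of $R$ gives
$$\|\Sigma'\|\le\lambda,\qquad \|\Sigma'\|_F\le\lambda\sqrt D,\qquad \operatorname{Tr}\Sigma'\le\tau-s\lambda .$$
Apply Fact 3.3(a) with weights $\lambda_j(\Sigma')/d$, each repeated $d$ times. Except with probability $e^{-t}$,
$$\tfrac1d\operatorname{Tr}(Y^T\Sigma'Y)\le\tau-s\lambda+2\lambda\sqrt{Dt}+2\lambda t\le\tau .$$
On this event,
$$\mathbb E_x\|\hat\xi-\xi\|^2\le\tau/\sigma_{\min}(Y)^4. \tag{2}$$

*Step 3: correct the estimate.* Let $e=x-U\hat\xi$. The decoder knows $W^Te=y-A\hat\xi$, and therefore knows $P_We$. It outputs $\hat x=U\hat\xi+P_We$, which is linear in $y$. By orthogonality,
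$$\|x-\hat x\|^2=\|z\|^2+\|\hat\xi-\xi\|^2-\|P_We\|^2 .$$
Since $W^Te=\nu-A(\hat\xi-\xi)$,
$$\|W\|\,\|P_We\|\ge\|W^Te\|\ge\mathrm{dist}(\nu,\operatorname{col}A).$$
The column space of $A$ has dimension at most $d$. So Fact 3.1, applied to $\nu$, gives $\mathbb E_x\|P_We\|^2\ge\tau/\|W\|^2$. Using (2) and $\mathbb E_x\|z\|^2=\mathrm{opt}_d(\mu)$, we conclude that the loss is at most
$$\tau\left(\frac1{\sigma_{\min}(Y)^4}-\frac1{\|W\|^2}\right). \tag{3}$$

*Step 4: compare the two terms.* Put $a=\sqrt D$ and $b=\sqrt{d_1+t}$. The hypothesis gives $a\ge7b$ and $L\le(a-7b)^2$. Thus
$$D'\ge a^2-2ab-3b^2\ge(a-2b)^2>d .$$
Also $\sqrt d+\sqrt{2t}\le2b$. By Fact 3.3(b), Fact 3.3(c) and (1), except with probability $2e^{-t}$,
$$\sigma_{\min}(Y)\ge a-4b,\qquad \|W\|\le L+ab+b^2\le a^2-13ab+50b^2 .$$
Therefore $\sigma_{\min}(Y)^2-\|W\|\ge5ab-34b^2>0$, and (3) is nonpositive. ∎

Since $k\le L^2$, Theorems 4.3 and 5.1 give the square-root law.

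**Corollary 5.2.** With an absolute implied constant,
$$L\ \le\ \mathrm{price}(d_1,\dots,d_k)\ \le\ L\left(1+O\Big(\sqrt{(d_1+\log L)/L}\Big)\right).$$
In particular, the price is always $\Theta(L)$, and it is $(1+o(1))L$ when $d_1/L\to0$.

Small groups gain the most. Suppose that the groups have population shares $p_i$. Dividing $D$ principal components proportionally gives group $i$ the error of its own $p_iD$-dimensional PCA. As $\max_i p_i\to0$, Corollary 5.2 gives every group, simultaneously, the error of its own PCA with $\lfloor(1-o(1))\sqrt{p_i}\,D\rfloor$ dimensions.

For two groups, a different construction meets the lower bound exactly.

**Theorem 5.3.** For all $d_1,d_2\ge1$,
$$\mathrm{price}(d_1,d_2)=d_1+d_2-\left\lfloor\frac{d_1d_2}{d_1+d_2}\right\rfloor ,$$
and linear decoders suffice.

**Proof.** The lower bound is in Theorem 4.3. For the upper bound, assume $d_1\ge d_2$ and put $c=\lfloor d_1d_2/(d_1+d_2)\rfloor$. Then $c<d_2$ and $c/d_1+c/d_2\le1$. The case $c=0$ is immediate, so let $c\ge1$.

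Consider the principal angles $\theta_a\in[0,\pi/2]$ between the principal subspaces $E_1$ and $E_2$. There are orthonormal vectors $u_1,\dots,u_{d_1},f_1,\dots,f_{d_2}$ such that
$$E_1=\operatorname{span}\{u_a:a\le d_1\},\qquad E_2=\operatorname{span}\{\cos\theta_a\,u_a+\sin\theta_a\,f_a:a\le d_2\}.$$
If $\theta_a=0$, we take $f_a$ to be an appended zero coordinate. Let $V$ be the span of these $d_1+d_2$ vectors. The $f_a$ form an orthonormal basis of $V\ominus E_1$. An orthonormal basis of $V\ominus E_2$ is
$$g_a=\cos\theta_a\,f_a-\sin\theta_a\,u_a\quad(a\le d_2),\qquad g_a=u_a\quad(d_2<a\le d_1).$$
Our projection and reconstructions lie in $V$. The error $\|x-P_Vx\|^2$ is therefore common to our decoder and to the group's own PCA, and we may ignore it.

A *selection* is a set $S\subseteq\{1,\dots,d_2\}$ of size $c$, together with an injection $\pi:S\to\{1,\dots,d_1\}$ such that each $\pi(a)$ either equals $a$ or exceeds $d_2$. With the convention $0/0=0$, define
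$$\alpha=\frac{\sum_{a\in S}\mathbb E_{\mu_1}\langle x,f_a\rangle^2}{\sum_{a\le d_2}\mathbb E_{\mu_1}\langle x,f_a\rangle^2},\qquad \beta=\frac{\sum_{a\in S}\mathbb E_{\mu_2}\langle x,g_{\pi(a)}\rangle^2}{\sum_{a\le d_1}\mathbb E_{\mu_2}\langle x,g_a\rangle^2}.$$
The denominators are the two PCA errors inside $V$.

**Case 1.** *Some selection has $\alpha+\beta\le1$ and $\alpha,\beta<1$.*

Choose $\varphi\in(0,\pi/2)$ with $\sin^2\varphi\ge\alpha$ and $\cos^2\varphi\ge\beta$. For $a\in S$, the angle between $f_a$ and $g_{\pi(a)}$ is at most $\pi/2$. The arc between them therefore contains a unit vector $\kappa_a$ with
$$\langle\kappa_a,f_a\rangle\ge\sin\varphi,\qquad\langle\kappa_a,g_{\pi(a)}\rangle\ge\cos\varphi .$$
These three vectors lie in $\operatorname{span}\{f_a,u_{\pi(a)}\}$, and these planes are mutually orthogonal. Let $W=V\ominus\operatorname{span}\{\kappa_a:a\in S\}$, which has dimension $d_1+d_2-c$.

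The first group's decoder outputs the unique $\hat x\in P_Wx+\operatorname{span}\{\kappa_a\}$ that is orthogonal to every $f_a$ with $a\in S$. This is a linear function of $P_Wx$, and
$$\|P_Vx-\hat x\|^2=\sum_{a\in S}\frac{\langle x,f_a\rangle^2}{\langle\kappa_a,f_a\rangle^2}\le\frac1{\sin^2\varphi}\sum_{a\in S}\langle x,f_a\rangle^2 .$$
Since $\alpha\le\sin^2\varphi$, the loss is nonpositive. The same argument, with $g_{\pi(a)}$ and $\cos\varphi$, applies to the second group.

**Case 2.** *There is no such selection.*

Draw a random selection as follows. Choose a uniform $c$-subset $S'$ of $\{1,\dots,d_1\}$. Extend $S'\cap\{1,\dots,d_2\}$ uniformly to a $c$-subset $S$ of $\{1,\dots,d_2\}$. Let $\pi$ fix $S\cap S'$ and match the remaining elements of $S$ to those of $S'$. By symmetry $S$ is also uniform, so
$$\mathbb E\alpha\le c/d_2<1,\qquad\mathbb E\beta\le c/d_1<1,\qquad\mathbb E(\alpha+\beta)\le1 .$$
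No selection has $\alpha+\beta<1$, so every outcome has $\alpha+\beta=1$. Since Case 1 fails, every outcome then has $\{\alpha,\beta\}=\{0,1\}$. By the first two inequalities, some outcome has $\alpha=0$ and some outcome has $\beta=0$.

Under each group, therefore, $P_Vx$ lies almost surely in a subspace of $V$ of codimension $c$. A generic $c$-dimensional subspace $K\subseteq V$ meets both of these subspaces only at $0$. For $W=V\ominus K$, each group recovers $P_Vx$ exactly with a linear decoder. ∎

**Runtime.** Algorithm 1 performs $k$ PCAs, one orthogonalization and $k$ regressions. Given the $M_i$, this takes $O(kn^3)$ time in the nontrivial range $D\le n$, and no semidefinite program is needed. The losses can be evaluated directly, so repeating the last two steps gives an algorithm whose output is always lossless.

## 6 Removing the group labels

One may object that a group-specific decoder uses the protected attribute after all. A single *linear* decoder cannot replace it, by the first example of Section 4. A single nonlinear decoder can. In this section all budgets equal $d$, and $C$ denotes an absolute constant.

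**Theorem 6.1.** Given $d$-dimensional subspaces $E_1,\dots,E_k$ and $0<\delta<1$, one can draw in polynomial time a projection $W$ of dimension at most
$$(\sqrt k+1)\,d+C\sqrt{kd\ln(2kd/\delta)},$$
together with one decoder $\Delta$, with the following property. For every fixed distribution $\mu$ with finite second moments, with probability at least $1-\delta$,
$$\mathbb E_\mu\|x-\Delta(W^Tx)\|^2\le\mathbb E_\mu\min_i\mathrm{dist}(x,E_i)^2 .$$
Evaluating $\Delta$ takes $k$ linear maps and one convex quadratic program.

Appendix A gives the decoder and the proof. Taking $\mu$ to be a point mass gives a guarantee for individuals: with high probability, a person is reconstructed at least as well as by whichever group's PCA suits that person best.

Let $\mathrm{price}_{\rm blind}(k,d)$ be the quantity of Definition 4.2 under the additional requirement $\Delta_1=\cdots=\Delta_k$.

**Theorem 6.2.** If $kd\ge16$, then
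$$\max\Big\{\sqrt k\,d,\ \sqrt{kd\ln(kd)/8}\Big\}\le\mathrm{price}_{\rm blind}(k,d)\le(\sqrt k+1)\,d+C\sqrt{kd\ln(kd)} .$$

The construction needs only a list of subspaces. For Gaussian groups, a suitable list can be learned without labels.

**Corollary 6.3.** Let $p,\delta\in(0,1/2)$. There is a polynomial-time algorithm that takes $d$, $p$, $\delta$ and $m\ge\mathrm{poly}(n,1/p,\log(1/\delta))$ unlabeled points, and returns one decoder and a projection of dimension
$$O(d/\sqrt p)+\mathrm{poly}(1/p,\log(1/\delta)).$$
Suppose that at least $pm$ of the points are independent samples from $\mu=\mathcal N(0,M)$ with $M\succ0$, and that the rest are chosen adversarially. Then, with probability at least $1-2\delta$, the loss of $\mu$ with budget $d$ is nonpositive.

The hard groups in Theorem 4.3 are Gaussian, so the term $d/\sqrt p$ cannot be improved even with labels. Theorem 6.2 and Corollary 6.3 are proved in Appendix B.

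## 7 Future work

We have not determined the exact price for a fixed number $k\ge3$ of groups. As $d\to\infty$, our bounds place it between $\sqrt k\,d$ and $(\sqrt k+1+o(1))\,d$. Are orthogonal principal subspaces always the worst case, as they are for two groups? Can the additive $\mathrm{poly}(1/p)$ term in Corollary 6.3 be removed in polynomial time?

Our results concern the worst case, and we report no experiments. It would be useful to measure how much of the loss that Fair PCA reports on real data can be recovered by decoding.

## Appendix A: A decoder without labels

We prove Theorem 6.1. One block of features produces $k$ candidate reconstructions, one of which beats the benchmark by a small margin. A second block combines the candidates and uses up at most half of that margin.

### A.1 The construction

Let $N=kd$. Appending zero coordinates if necessary, choose an $N$-dimensional space $V$ containing every $E_i$. All features and reconstructions lie in $V$. The term $\|x-P_Vx\|^2$ then appears on both sides of the claim, so we assume $x\in V=\mathbb R^N$.

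Put $t=C_0\ln(2N/\delta)$ for a large constant $C_0$. If $t>N$, keep all $N\le\sqrt{Nt}$ coordinates. Otherwise define
$$\eta=\tfrac1{12}\sqrt{t/N},\qquad d'=(\sqrt d+\sqrt{2t})^2,\qquad N'=(\sqrt N+\sqrt{2t})^2\le6N .$$
Let $u$ be the least positive integer such that
$$u':=u-2\sqrt{ut}\ \ge\ \sqrt{N'd'}+\sqrt{Nt}.$$
Since $d,t\le N$, we have $u=\sqrt{Nd}+O(\sqrt{Nt})$. Also $u\ge d$ and $u>4t$.

Set $D_1=d+u$ and $D_2=\lceil64t/\eta\rceil=O(\sqrt{Nt})$. Their sum satisfies the dimension bound of the theorem. If it is at least $N$, again keep all coordinates.

Otherwise let $W=[W_1,W_2]$, where $W_1$ is $N\times D_1$ with independent $\mathcal N(0,1)$ entries, and $W_2$ is $N\times D_2$ with independent $\mathcal N(0,1/D_2)$ entries. Write $\langle v,w\rangle_*=\langle W_2^Tv,W_2^Tw\rangle$, with associated seminorm $\|\cdot\|_*$. Let $U_i$ be an orthonormal basis matrix for $E_i$. The decoder forms the candidates
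$$\hat x_i=U_i(W_1^TU_i)^+W_1^Tx+P_{W_1\cap E_i^\perp}\,x .$$
It then finds the probability vector $\theta$ that minimizes
$$Q(\theta)=\Big\|x-\sum_i\theta_i\hat x_i\Big\|_*^2+\sum_i\theta_i\|x-\hat x_i\|_*^2 ,$$
breaking ties by least norm, and outputs $\hat x=\sum_i\theta_i\hat x_i$. Every quantity here is computable from $W^Tx$.

### A.2 Analysis

Fix $x$. Let $E_j$ be a nearest subspace, and put $z=x-P_{E_j}x$, $r=\|z\|$ and $b=x-\hat x_j$.

**Step 1: one candidate beats the benchmark.** If $r=0$, then $b=0$ almost surely. Otherwise, orthogonality gives $\|b\|^2=r^2(1+F-B)$, where
$$F=\|(W_1^TU_j)^+W_1^Tz\|^2/r^2,\qquad B=\|P_{W_1\cap E_j^\perp}z\|^2/r^2 .$$
The matrix $W_1^TU_j$ and the vector $W_1^Tz/r$ are independent standard Gaussians. By Hotelling's identity, $F$ is a ratio $\chi^2_d/\chi^2_{u+1}$ of independent chi-square variables. The space $W_1\cap E_j^\perp$ is a uniformly random $u$-dimensional subspace of $E_j^\perp$. Hence $B$ is distributed as $\sum_{l\le u}g_l^2\big/\sum_{l\le N-d}g_l^2$.

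By Fact 3.3(a), except with probability $4e^{-t}$,
$$F\le\frac{d'}{u'}\le\sqrt{\frac{d'}{N'}},\qquad B\ge\frac{u'}{N'}\ge\sqrt{\frac{d'}{N'}}+2\eta .$$
On this event,
$$\|b\|^2\le(1-2\eta)r^2. \tag{4}$$
Moreover, $\mathbb EF^2=d(d+2)/((u-1)(u-3))=O(1)$, so $\mathbb E\|b\|^4=O(r^4)$.

**Step 2: combining the candidates costs little.** Condition on $W_1$. For the minimizer $\theta$, put
$$v_i=\hat x_i-\hat x_j,\qquad v=\sum_i\theta_iv_i,\qquad a=\sum_i\theta_i\|v_i\|^2,\qquad a_*=\sum_i\theta_i\|v_i\|_*^2 .$$
Then $x-\hat x=b-v$. Along the segment $(1-s)e_j+s\theta$, $0\le s\le1$, the objective is
$$2\|b\|_*^2-4s\langle b,v\rangle_*+s^2\|v\|_*^2+s\,a_* .$$
It is minimized at $s=1$, so its derivative there is nonpositive:
$$\|v\|_*^2-2\langle b,v\rangle_*\le-a_*/2. \tag{5}$$

Let $\varepsilon=\sqrt\eta/2\le1/6$, so that $D_2\ge16t/\varepsilon^2$. By Fact 3.3(a) and polarization, except with probability $4(k+1)^2e^{-t}$, all $w,w'\in\{b,v_1,\dots,v_k\}$ satisfy
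$$|\langle w,w'\rangle_*-\langle w,w'\rangle|\le\varepsilon\|w\|\|w'\|.$$
Since $\sum_i\theta_i\|v_i\|\le\sqrt a$, this implies
$$\|v\|^2\le\|v\|_*^2+\varepsilon a,\qquad \langle b,v\rangle\ge\langle b,v\rangle_*-\varepsilon\|b\|\sqrt a,\qquad a_*\ge(1-\varepsilon)a .$$
Combining these inequalities with (5),
$$\|x-\hat x\|^2-\|b\|^2=\|v\|^2-2\langle b,v\rangle\le-\frac a4+2\varepsilon\|b\|\sqrt a\le4\varepsilon^2\|b\|^2=\eta\|b\|^2 .$$
Together with (4), this shows that the event $\mathcal B_x=\{\|x-\hat x\|^2>(1-\eta)r^2\}$ has probability $O(k^2e^{-t})$.

**Step 3: the bad event contributes little.** Inequality (5) always implies $a_*\le2\|b\|_*^2$. Therefore
$$\|v\|^2\le a\le2\kappa\|b\|_*^2,\qquad\text{where }\ \kappa=\max_{i:\,v_i\ne0}\frac{\|v_i\|^2}{\|v_i\|_*^2},$$
and $\kappa=0$ if all $v_i$ vanish. Given $W_1$, each ratio is distributed as $D_2/\chi^2_{D_2}$. So $\mathbb E[\kappa^4\mid W_1]=O(k)$, while $\mathbb E[\|b\|_*^8\mid W_1]=O(\|b\|^8)$. Cauchy–Schwarz and Step 1 give $\mathbb E\|x-\hat x\|^4=O(kr^4)$. A second application of Cauchy–Schwarz gives
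$$\mathbb E_W\big[\|x-\hat x\|^2\,\mathbf 1_{\mathcal B_x}\big]=O(k^{3/2}e^{-t/2})\,r^2 .$$
Now average over $x\sim\mu$ and apply Markov's inequality. Except with probability $O(k^{3/2}e^{-t/2}/\eta)=O(N^2e^{-t/2})$, which is at most $\delta$ for large $C_0$,
$$\mathbb E_\mu\big[\|x-\hat x\|^2\,\mathbf 1_{\mathcal B_x}\big]\le\eta\,\mathbb E_\mu r^2 .$$
The remaining points contribute at most $(1-\eta)\,\mathbb E_\mu r^2$. Adding the two bounds proves Theorem 6.1. ∎

## Appendix B: Proofs

**Proof of Lemma 4.4.** List the nonzero eigenvalues of $S$, padded with zeros, as $s_1,\dots,s_r$. Then
$$\operatorname{Tr}\big[(I-S)^{-1}\big]=c-r+\sum_{a\le r}\frac1{1-s_a}.$$
By Cauchy–Schwarz, the last sum is at least $r^2/\sum_a(1-s_a)$. ∎

**Proof of Theorem 6.2.** For the upper bound, apply Theorem 6.1 to the principal subspaces with $\delta=1/(2k)$, and take a union bound over the groups. The lower bound $\sqrt k\,d$ is Theorem 4.3.

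For the other lower bound, put $N=kd$ and $D=\mathrm{price}_{\rm blind}(k,d)$. Since $N/4\ge\sqrt{N\ln N/8}$, we may assume $D\le N/4$. Split the coordinates of $\mathbb R^N$ into $k$ blocks of size $d$. Let group $i$ be the law of
$$x=z+\gamma e_J,\qquad z\sim\mathcal N(0,I_N),\qquad\gamma^2=\frac{N\ln N}{2D},$$
where $J$ is uniform in block $i$ and independent of $z$. Each group has $\mathrm{opt}_d\le N-d$. A lossless pair $(W,\Delta)$ therefore has error less than $N$ when $J$ is uniform on all $N$ coordinates.

We may assume that $W$ has $D$ orthonormal columns. Put $y=W^Tx$, $P^\perp=I-P_W$ and $q=\mathbb E[e_J\mid y]$. The vector $P^\perp z$ is independent of $(J,y)$, so the error is at least
$$N-D+\gamma^2\,\mathbb E\|P^\perp(e_J-q)\|^2\ \ge\ N-D+\gamma^2\Big(1-\frac DN-\mathbb E\|q\|^2\Big).$$
Given $J$, the law of $y$ is $\mathcal N(\gamma W^Te_J,I)$. Comparing it with $\mathcal N(0,I)$ bounds the mutual information of $J$ and $y$ by $\gamma^2D/(2N)=\frac14\ln N$. By Fano's inequality,
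$$\mathbb E\|q\|^2\le\mathbb E\max_l q_l\le\frac14+\frac{\ln2}{\ln N}\le\frac12 .$$
Thus $N>N-D+\gamma^2/4$, which gives $D^2>N\ln N/8$. ∎

Corollary 6.3 needs a lemma that turns a rough covariance estimate into a subspace with no loss.

**Lemma B.1.** Let $H\succ0$ and $\|H^{-1/2}MH^{-1/2}-I\|_F\le\rho$. Let $E$ be spanned by top $\ell$ eigenvectors of $H$, where $\sqrt\ell\ge\sqrt d+\rho$. Then every distribution $\mu$ with second-moment matrix $M$ satisfies $\mathbb E_\mu\,\mathrm{dist}(x,E)^2\le\mathrm{opt}_d(\mu)$.

**Proof.** Put $h=\lambda_\ell(H)$ and $\Gamma=H^{-1/2}MH^{-1/2}-I$. Let $B$ act as $\sqrt h\,H^{-1/2}$ on $E$ and as the identity on $E^\perp$. Then $\|B\|\le1$. The matrix $\bar H=BHB$ equals $hI$ on $E$ and satisfies $\bar H\preceq hI$. Define
$$S=BMB=\bar H^{1/2}(I+\Gamma)\bar H^{1/2}.$$
Since $B$ is the identity on $E^\perp$,
$$\mathbb E_\mu\,\mathrm{dist}(x,E)^2=\operatorname{Tr}S-\operatorname{Tr}(SP_E)\le\operatorname{Tr}S-h(\ell-\rho\sqrt\ell).$$
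We also have $\lambda_j(S)\le\lambda_j(M)$ and $\lambda_j(S)\le h\,\lambda_j(I+\Gamma)$ for every $j$. Hence
$$\mathrm{opt}_d(\mu)\ge\sum_{j>d}\lambda_j(S)\ge\operatorname{Tr}S-h(d+\rho\sqrt d).$$
The hypothesis gives $\ell-d\ge\rho(\sqrt\ell+\sqrt d)$, so the first bound is at most the second. ∎

**Proof of Corollary 6.3.** Theorem 1.2 of Diakonikolas et al. [2023] gives the following in the setting of the corollary. Suppose that $m>Cn^2\log^5(n/(p\delta))/p^6$. With probability at least $1-\delta$, a polynomial-time algorithm returns $O(1/p)$ matrices, one of which, $H$, satisfies
$$\|H^{-1/2}MH^{-1/2}-I\|_F\le\rho=O\big(p^{-4}\log(1/p)\big).$$
Put $\ell=\lceil(\sqrt d+\rho)^2\rceil$. If $\ell\ge n$, keep all coordinates. Otherwise take the top $\ell$-dimensional eigenspace of each returned matrix. By Lemma B.1, one of these subspaces has error at most $\mathrm{opt}_d(\mu)$.

Apply Theorem 6.1 to this list, with fresh randomness. Except with further probability $\delta$, the loss of $\mu$ is nonpositive. The dimension is
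$$O\Big(p^{-1/2}\big(\ell+\log(1/(p\delta))\big)\Big)=O(d/\sqrt p)+\mathrm{poly}(1/p,\log(1/\delta)).\qquad∎$$
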